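\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning Generative Models With Four ReLUs per Output\\ Is Hard for Statistical Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, and Li proved that statistical query (SQ) algorithms need $d^{\Omega(\log d/\log\log d)}$ queries to learn the pushforward of $\calN(0,\Id_d)$ under a one-hidden-layer ReLU network with $O(\log d/\log\log d)$ neurons per output coordinate and polynomially bounded weights. Their proof matches Gaussian moments by following the solution of an ODE.

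We give a short, self-contained proof that uses no moment matching. It yields a stronger theorem: the lower bound is $2^{\Omega(d)}$, each output coordinate has four neurons with weights in $\{0,\pm1,2\}$, and the learner is allowed any constant total variation error below one.

The main ingredient is a signed sum of four ReLUs in two variables which has the sign of $xy$ when $|x|<|y|$ and is zero otherwise. Placing copies of it around a cycle encodes a parity exactly.
\end{abstract}

\section{Introduction}

A generative model produces data by feeding Gaussian noise to a neural network. The corresponding learning problem is as follows. An unknown network $F$ defines the distribution $D$ of $F(z)$ for $z\sim\calN(0,\Id_d)$. The learner has access to $D$ and must output a distribution, of any form, that is close to $D$ in total variation.

Chen, Li, and Li \cite{CLL22} showed that one hidden layer already makes this hard for statistical query (SQ) algorithms. Their main theorem concerns networks in which each output coordinate has $O(\log d/\log\log d)$ ReLUs and $\poly(d)$-bounded weights. It says that learning to constant error takes $d^{\Omega(\log d/\log\log d)}$ queries to $\STAT(\tau)$ or $\VSTAT(1/\tau^2)$, for $\tau=d^{-\Omega(\log d/\log\log d)}$.

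Most of their proof is spent on one obstacle. Hard distributions are easy to generate with step functions, but a network with bounded weights must replace each step by a ramp. The input lands on a ramp with inverse-polynomial probability, so the effect of the ramps has to be cancelled to very high precision. This suggests a question:
\begin{center}
\emph{Can a small ReLU network encode a hard discrete problem with no error to cancel?}
\end{center}

\subsection{Our Results}

We show that it can. The resulting proof needs nothing beyond the inequalities of Markov and Chebyshev.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]
There is an explicit family of one-hidden-layer networks $F:\R^d\to\R^d$ such that:
\begin{itemize}
\item Each output coordinate is a signed sum of four ReLUs of two input coordinates, with no biases and with weights in $\{\pm1,2\}$.
\item Any SQ algorithm that learns their Gaussian pushforwards to total variation error $0.99$ needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$.
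\end{itemize}
\end{theorem}

\noindent This implies the main theorem of \cite{CLL22}, and improves its size, weights, error, tolerance and number of queries. The whole proof is in Sections~\ref{sec:sq} and~\ref{sec:construction}.

The appendices, which the main proof does not use, recover two further conclusions of \cite{CLL22}. Appendix~\ref{app:wass} shows that our networks are also hard to learn in Wasserstein distance. Appendix~\ref{app:test} treats the task of distinguishing a pushforward from the standard Gaussian, which appears in the informal statement in their introduction. Our four-neuron distributions are visibly non-Gaussian, so for that task we keep their approach and parameters, and replace the ODE by a short fixed-point argument.

\subsection{Our Techniques}

We begin with a classical way to sample a parity \cite{Bab87,BL87}. If $\sigma_1,\ldots,\sigma_n$ are independent uniform signs, then $(\sigma_1\sigma_2,\sigma_2\sigma_3,\ldots,\sigma_n\sigma_1)$ is uniform among the strings with product $+1$. We take $\sigma_i$ to be the sign of the Gaussian input $z_i$. A continuous network cannot output $\sigma_i\sigma_{i+1}$, but it can output this sign times a function of $|z_i|$ and $|z_{i+1}|$.

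We make no attempt to hide the magnitudes. Instead we use them to choose a random subset of the outputs. Each edge $(i,i+1)$ of the cycle gets two output coordinates. The first carries the sign $\sigma_i\sigma_{i+1}$ if $|z_i|<|z_{i+1}|$, the second carries it otherwise, and the unused one is zero. Finally, we multiply every output coordinate by a secret sign $b_\ell$.

A sample now has a random support $A$, and the only thing it reveals about $b$ is the product $\prod_{\ell\in A}b_\ell$. This is a labeled example for a parity function, so the usual argument that parities are hard for statistical queries applies. Using several independent cycles pushes the error toward one.

\subsection{Related Work}

\paragraph{Upper bounds.} Efficient algorithms are known, under suitable assumptions, for generators with no hidden layer \cite{WDS19,LLDD20}.

\paragraph{Lower bounds.} The closest work is \cite{CLL22}, and we know of no other proof of its main theorem. That proof starts from Gaussian quadrature, deforms a sum of bump functions along an ODE while controlling a perturbed Vandermonde matrix, and then applies the hidden-direction framework of \cite{DKS17} and the statistical dimension bounds of \cite{FGRVX17}. Our main proof uses none of these steps.

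Splitting a Gaussian into signs and magnitudes in order to import Boolean hardness is familiar from supervised learning \cite{KK14,DV21,CGKM22}. The noise-free constructions in \cite{DV21,CGKM22} need at least two hidden layers and polynomially many neurons.

\paragraph{SQ lower bounds via parities.} The SQ hardness of parities is due to \cite{Kea98,BFJ94}. Parities have long been used to build distributions that are hard to learn; see \cite{KMR94} and, for a recent SQ example, \cite{Nie23}. Lemma~\ref{lem:generic} is the standard adversary argument, and our variance calculation follows the one used in \cite{CGKM22} for almost pairwise independent families. Our contribution is the exact encoding by a constant-size network in Section~\ref{sec:construction}.

As with any noiseless parity, samples from our distributions give linear equations over $\mathbb{F}_2$, which Gaussian elimination can solve. Our theorem, like that of \cite{CLL22}, is a statement about SQ algorithms only.

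\section{Technical Preliminaries}

\paragraph{Notation.} We write $D[\phi]$ for $\E_{y\sim D}\,\phi(y)$, and $b\odot y$ for the coordinatewise product. Total variation distance is $\dtv(P,Q)=\sup_E|P(E)-Q(E)|$. We set $\sgn(0)=0$. All functions and sets are Borel.

\paragraph{Neural networks.} Let $\relu(t)=\max(t,0)$. Following \cite{CLL22}, a map $F:\R^d\to\R^{d'}$ is a \emph{one-hidden-layer ReLU network of size $S$ with $W$-bounded weights} if each of its output coordinates has the form
\[
\sum_{i=1}^S s_i\relu(\langle w_i,z\rangle+\theta_i),\qquad s_i\in\{\pm1\},\quad \|w_i\|_2,\,|\theta_i|\le W.
\]
Its \emph{Gaussian pushforward} is the law of $F(z)$ for $z\sim\calN(0,\Id_d)$.

\paragraph{Statistical queries.} Let $D$ be the unknown distribution. The oracle $\STAT(\tau)$ answers a query $\phi$ with values in $[-1,1]$ by any number within $\tau$ of $D[\phi]$. The oracle $\VSTAT(t)$ answers a query with values in $[0,1]$ by any number within $\max(1/t,\sqrt{\Var_D(\phi)/t})$ of $D[\phi]$. Thus for $\tau\le1$, an answer within $\tau^2$ of $D[\phi]$ is valid for both $\STAT(\tau)$ and $\VSTAT(1/\tau^2)$. An SQ algorithm may be adaptive, randomized and computationally unbounded. Its guarantee must hold for every valid oracle.

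\section{Statistical Query Lower Bound}\label{sec:sq}

Here is the formal statement of our result.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$ and all $d'\ge d$. Suppose an SQ algorithm is given access to the Gaussian pushforward $D$ of an arbitrary one-hidden-layer ReLU network $\R^d\to\R^{d'}$ of size $4$ with $\sqrt5$-bounded weights, and with probability at least $\delta$ it outputs a distribution $Q$ with $\dtv(Q,D)\le1-\delta$. Then it must make at least $2^{cd}$ queries to $\STAT(\tau)$ or $\VSTAT(1/\tau^2)$, for $\tau=2^{-cd}$.
\end{theorem}

\noindent Enlarging the class of networks or increasing $\tau$ only makes the learner's task harder, so this contains the main theorem of \cite{CLL22}. We derive it from the following construction, which is proved in Section~\ref{sec:construction}.

\begin{theorem}\label{thm:family}
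Let $k\ge1$ and let $n\ge4$ be even. There are one-hidden-layer ReLU networks $\R^{kn}\to\R^{2kn}$ of size $4$ with $\sqrt5$-bounded weights, indexed by $b\in\{\pm1\}^{2kn}$, whose Gaussian pushforwards $D_b$ satisfy the following for uniformly random $b$.
\begin{enumerate}
\item (Queries reveal little) $\Var_b(D_b[\phi])\le k2^{-n/2}$ for every $\phi:\R^{2kn}\to[-1,1]$.
\item (Guessing fails) $\E_b[1-\dtv(Q,D_b)]\le2^{-k}$ for every distribution $Q$ on $\R^{2kn}$.
\end{enumerate}
\end{theorem}

\noindent A standard argument turns two such properties into a lower bound.

\begin{lemma}\label{lem:generic}
Let $\{D_b\}$ be a finite family of distributions and let $b$ be uniform. Suppose that $\Var_b(D_b[\phi])\le\eta$ for every $\phi$ with values in $[-1,1]$, and that each fixed hypothesis is a correct output for at most a $p$ fraction of the indices $b$. Then for any algorithm making at most $q$ queries to $\STAT(\tau)$ or $\VSTAT(1/\tau^2)$, where $\tau\le1$, there are an index $b$ and a valid oracle for $D_b$ on which it succeeds with probability at most $p+q\eta/\tau^4$.
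\end{lemma}

\begin{proof}
Put $\bar\phi=\E_bD_b[\phi]$. Let the oracle for $D_b$ answer $\bar\phi$ if $|D_b[\phi]-\bar\phi|\le\tau^2$, and $D_b[\phi]$ otherwise. This oracle is valid.

Fix the algorithm's random coins and run it with every query $\phi$ answered by $\bar\phi$. This produces at most $q$ queries and a hypothesis $Q$, none of which depend on $b$. By Chebyshev's inequality and a union bound, the oracle for $D_b$ gives these same answers for all but a $q\eta/\tau^4$ fraction of the indices $b$. When it does, the algorithm outputs $Q$, which is correct for at most a $p$ fraction of all indices. Averaging over the coins, the success probability for a uniform $b$ is at most $p+q\eta/\tau^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:family} with $k=\lceil\log_2(2/\delta^2)\rceil$ and $n=2\lfloor d/(4k)\rfloor$. Since $2kn\le d$, we can add unused inputs and zero outputs to get networks $\R^d\to\R^{d'}$. Both properties are preserved, the second because projection does not increase $\dtv$.

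By Part 2 and Markov's inequality, any fixed $Q$ has $\dtv(Q,D_b)\le1-\delta$ for at most a fraction $p=2^{-k}/\delta\le\delta/2$ of the indices. Set $c=1/(24k)$, so that Part 1 gives variance at most $\eta=2k\,2^{-6cd}$. By Lemma~\ref{lem:generic}, an algorithm with $q\le2^{cd}$ and $\tau=2^{-cd}$ succeeds on some $D_b$ with probability at most $\delta/2+2k\,2^{-cd}$. This is less than $\delta$ for large $d$.
\end{proof}

\section{Parity Construction}\label{sec:construction}

It remains to prove Theorem~\ref{thm:family}.

\subsection{A Four-Neuron Switch}

Define
\[
G(x,y)=\relu(2x+y)-\relu(2x-y)-\relu(x+y)+\relu(x-y).
\]

\begin{lemma}\label{lem:switch}
For all $x,y\in\R$,
\[
G(x,y)=\sgn(xy)\,\bigl(\min(2|x|,|y|)-\min(|x|,|y|)\bigr).
\]
In particular, $|G(x,y)|$ depends only on $|x|$ and $|y|$. If $|x|\ge|y|$ then $G(x,y)=0$, and if $0<|x|<|y|$ then $G(x,y)$ is nonzero and has the sign of $xy$.
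\end{lemma}

\begin{proof}
Since $\relu(t)=(t+|t|)/2$,
\[
\relu(x+y)-\relu(x-y)=y+\tfrac12\bigl(|x+y|-|x-y|\bigr)=y+\sgn(xy)\min(|x|,|y|).
\]
Subtract this from the same identity with $2x$ in place of $x$.
\end{proof}

\subsection{Cycle Construction}

With the convention $z_{n+1}=z_1$, let $C:\R^n\to\R^{2n}$ be the network whose $i$-th pair of outputs is
\[
\bigl(G(z_i,z_{i+1}),\ G(z_{i+1},z_i)\bigr),\qquad i=1,\ldots,n.
\]

\begin{lemma}\label{lem:cycle}
Let $z\sim\calN(0,\Id_n)$ and $r=(|z_1|,\ldots,|z_n|)$.
\begin{enumerate}
\item The absolute values of the entries of $C(z)$, and hence its support $A(r)$, are determined by $r$.
\item For almost every $r$, the set $A(r)$ has $n$ elements, and conditionally on $r$ the signs of $C(z)$ on $A(r)$ are uniform among the strings with product $+1$.
\item If $r'$ is an independent copy of $r$, then $\Pr[A(r)=A(r')]\le2^{-n/2}$.
\end{enumerate}
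\end{lemma}

\begin{proof}
Part 1 is immediate from Lemma~\ref{lem:switch}. Almost surely the $r_i$ are positive and distinct. Then exactly one entry of the $i$-th pair is nonzero, and it is the first entry if and only if $r_i<r_{i+1}$. Its sign is $\sigma_i\sigma_{i+1}$, where $\sigma_i=\sgn(z_i)$. The vector $\sigma$ is uniform and independent of $r$, and the map $\sigma\mapsto(\sigma_i\sigma_{i+1})_{i\le n}$ is two-to-one onto the strings with product $+1$. This proves Part 2. Finally, $A(r)$ determines the outcomes of the comparisons $r_1<r_2$, $r_3<r_4$, \ldots, $r_{n-1}<r_n$. These are $n/2$ independent fair coins, which proves Part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:family}}

Split the input into $k$ blocks $z^1,\ldots,z^k\in\R^n$ and put $F(z)=(C(z^1),\ldots,C(z^k))$. For $b=(b^1,\ldots,b^k)$ with $b^j\in\{\pm1\}^{2n}$, let $D_b$ be the law of $b\odot F(z)$. Every output coordinate is $\pm G$ applied to two distinct inputs, so the size is $4$ and the weights are $\sqrt5$-bounded.

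\begin{proof}[Proof of Part 1]
Let $r=(r^1,\ldots,r^k)$ be the absolute values of the inputs, and put $\phi_r(b)=\E[\phi(b\odot F(z))\mid r]$. Then $D_b[\phi]=\E_r\phi_r(b)$, so for an independent copy $r'$ of $r$,
\[
\Var_b(D_b[\phi])=\E_{r,r'}\Cov_b\bigl(\phi_r(b),\phi_{r'}(b)\bigr).
\]
Write $\chi_A(s)=\prod_{\ell\in A}s_\ell$. Conditionally on $r$, the blocks of $b\odot F(z)$ are independent. By Lemma~\ref{lem:cycle}, block $j$ has fixed absolute values, and its signs on $A(r^j)$ are uniform among the strings with product $\chi_{A(r^j)}(b^j)$. So $\phi_r(b)$ depends on $b$ only through the $k$ parities $\chi_{A(r^j)}(b^j)$.

The parities of a uniform sign vector on two distinct nonempty sets are independent, and $b^1,\ldots,b^k$ are independent. Hence if $A(r^j)\ne A(r'^j)$ for every $j$, then $\phi_r(b)$ and $\phi_{r'}(b)$ are independent and their covariance is zero. By Lemma~\ref{lem:cycle}, this condition fails with probability at most $k2^{-n/2}$, and the covariance is always at most $1$.
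\end{proof}

\begin{proof}[Proof of Part 2]
Let $E_b$ be the set of $y\in\R^{2kn}$ such that every block of $b\odot y$ is a nonzero vector with an even number of negative entries. By Lemma~\ref{lem:cycle} we have $D_b(E_b)=1$, so $1-\dtv(Q,D_b)\le Q(E_b)$. For a fixed $y$, the probability over $b$ that $y\in E_b$ is $2^{-k}$ if all blocks of $y$ are nonzero, and $0$ otherwise. Therefore $\E_bQ(E_b)\le2^{-k}$.
\end{proof}

\noindent This completes the proof of Theorem~\ref{thm:family}, and with it that of Theorem~\ref{thm:main}.

\appendix

\section{Hardness in Wasserstein Distance}\label{app:wass}

Chen, Li, and Li also prove hardness for Wasserstein-1 error of order $\sqrt{\log\log d/\log d}$. With more and shorter cycles, our family is hard even for polynomially large error. In particular, its hardness does not come from measuring singular distributions in total variation.

\begin{theorem}
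There is $c>0$ such that the following holds for large $d$. Any SQ algorithm that learns the pushforwards of Theorem~\ref{thm:main} to Euclidean Wasserstein-1 distance $cd^{1/8}$ with probability $2/3$ must make at least $2^{cd^{1/4}}$ queries to $\STAT(\tau)$ or $\VSTAT(1/\tau^2)$, for $\tau=2^{-cd^{1/4}}$.
\end{theorem}

\begin{proof}
Take $n=2\lceil d^{1/4}\rceil$ and $k=\lfloor d/(2n)\rfloor$. Padding is harmless as before, so we work in $\R^{2kn}$. For a block $y\in\R^{2n}$, put $t_i=y_{2i-1}+y_{2i}$ and
\[
h(y)=\sgn(t_1\cdots t_n)\min_i|t_i|.
\]
As a function of $t$ this is $1$-Lipschitz on each closed orthant, and hence everywhere. So the sum $H$ of $h$ over the $k$ blocks is $\sqrt{2k}$-Lipschitz, as is $H_b(y)=H(b\odot y)$.

For $y=C(z)$ the product of the $t_i$ is almost surely positive, and Lemma~\ref{lem:switch} gives
\[
|t_i|=\min\bigl(|z_i|,\,|z_{i+1}|,\,|z_i-z_{i+1}|,\,|z_i+z_{i+1}|\bigr).
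\]
Thus $h(C(z))$ is the least absolute value among $3n$ Gaussians of variance at least one. By a union bound it exceeds $1/(6n)$ with probability at least $1/2$. Hence $D_b[H_b]\ge k/(12n)$.

Fix a hypothesis $Q$. We may assume it has a finite first moment, since otherwise $W_1(Q,D_b)=\infty$. Negating the first pair of entries in every block of $b$ negates $H_b$, so $Q[H_b]\le0$ for at least half of the indices $b$. For these,
\[
W_1(Q,D_b)\ge\frac{k/(12n)}{\sqrt{2k}}=\Omega(d^{1/8}).
\]
Now apply Lemma~\ref{lem:generic} with $p=1/2$ and $\eta=d\,2^{-d^{1/4}}$, taking $c\le1/6$ small enough.
\end{proof}

\section{Hardness of Testing Against the Gaussian}\label{app:test}

Here we follow the plan of \cite{CLL22}: find a one-dimensional network that matches Gaussian moments, smooth it, and hide it in an unknown direction.

\begin{theorem}\label{thm:test}
Let $d$ be large and $m=\lfloor\log d/\log\log d\rfloor$. There is a family of one-hidden-layer ReLU networks $\R^{d+1}\to\R^d$ of size $2m+3$ with $\poly(d)$-bounded weights, whose Gaussian pushforwards are all at total variation distance $1-o(1)$ from $\calN(0,\Id_d)$. Distinguishing them from $\calN(0,\Id_d)$ with probability $2/3$ takes at least $d^{m/20}$ queries to $\STAT(\tau)$ or $\VSTAT(1/\tau^2)$, for $\tau=d^{-m/20}$.
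\end{theorem}

\noindent We use two published facts. Below, $g$ and $g'$ are independent standard Gaussians with distribution function $\Phi$.

\begin{fact}[Gauss--Hermite quadrature \cite{Sze75}; see also {\cite[Section 4]{DKS17}}]\label{fact:quad}
There are nodes $h_0<\cdots<h_m$ of magnitude $O(\sqrt m)$ with gaps $\Omega(1/\sqrt m)$, and weights $\lambda_i>0$, such that $\sum_i\lambda_ip(h_i)=\E p(g)$ for every polynomial $p$ of degree at most $2m+1$.
\end{fact}

\begin{fact}[{\cite[Lemma 3.4]{DKS17}}]\label{fact:corr}
Let $\nu$ be a distribution on $\R$ that has the same first $m$ moments as $g$ and has $\chi^2(\nu,\calN(0,1))<\infty$. For a unit vector $v$, let $P_v$ be the product of $\nu$ along $v$ and the standard Gaussian on $v^\perp$. Let $1+R_v$ be its density relative to $\calN(0,\Id_d)$. Then, in $L^2(\calN(0,\Id_d))$,
\[
|\langle R_v,R_{v'}\rangle|\le|\langle v,v'\rangle|^{m+1}\chi^2(\nu,\calN(0,1)).
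\]
\end{fact}

\noindent The next lemma replaces the ODE. We fix the heights of a staircase and let Brouwer's theorem position its ramps. Topological arguments of this kind are common in the construction of designs, see e.g.\ \cite{Kan15}.

\begin{lemma}\label{lem:brouwer}
For $m\ge2$ there is a one-hidden-layer ReLU network $f:\R\to[h_0,h_m]$ of size $2m+1$ with $m^{O(m)}$-bounded weights, such that $f(g)$ has the same first $m$ moments as $g$ and lies in $\{h_0,\ldots,h_m\}$ with probability at least $1-1/m$.
\end{lemma}

\begin{proof}
Let $L_0,\ldots,L_m$ be the Lagrange polynomials of the nodes in Fact~\ref{fact:quad}. We have $\lambda_i=\E L_i(g)^2$, and $|L_i(x)|\ge1$ for $x\ge2h_m-h_0$. Hence $\lambda:=\min_i\lambda_i\ge e^{-O(m)}$. For $1\le j\le m$, put
\[
p_j=L_0+\cdots+L_{j-1},\qquad a_j=\E p_j(g)=\lambda_0+\cdots+\lambda_{j-1}.
\]
The bounds on the nodes give $K:=1+\max_j\max_{[h_0,h_m]}|p_j|\le m^{O(m)}$. Let $\epsilon=\lambda/(3mK)$.

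For $u$ in the box $B=\{u\in\R^m:\|u-a\|_\infty\le\lambda/3\}$, the numbers $u_j$ are increasing and lie in $[2\lambda/3,1-2\lambda/3]$. So the points $t_j=\Phi^{-1}(u_j)$ are increasing and have magnitude $O(\sqrt m)$. The function
\[
f_u(z)=h_0+\sum_{j=1}^m\frac{h_j-h_{j-1}}{\epsilon}\bigl(\relu(z-t_j)-\relu(z-t_j-\epsilon)\bigr)
\]
therefore has the required range, size and weights. The intervals $[t_j,t_j+\epsilon]$ have total Gaussian measure at most $m\epsilon\le1/m$. Outside them, $f_u(z)=h_i$ for $i=|\{j:t_j<z\}|$, and so $p_j(f_u(z))=\mathbf 1[z<t_j]$. It follows that
\[
|\E p_j(f_u(g))-u_j|\le Km\epsilon=\lambda/3.
\]
Thus the continuous map $u\mapsto\bigl(a_j+u_j-\E p_j(f_u(g))\bigr)_{j\le m}$ sends $B$ to itself. By Brouwer's theorem it has a fixed point, at which $\E p_j(f_u(g))=\E p_j(g)$ for all $j$. The polynomials $1,p_1,\ldots,p_m$ span all polynomials of degree at most $m$, so we may take $f=f_u$.
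\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\sigma=m^{-3}$ and let $\nu$ be the law of $\sqrt{1-\sigma^2}f(g)+\sigma g'$. Its first $m$ moments do not change if $f(g)$ is replaced by $g$, so they are Gaussian. It is a mixture of distributions $\calN(\mu,\sigma^2)$ with $\mu^2=O(m)$, each of which satisfies
\[
1+\chi^2(\calN(\mu,\sigma^2),\calN(0,1))=\frac{e^{\mu^2/(2-\sigma^2)}}{\sigma\sqrt{2-\sigma^2}}.
\]
By convexity, $\chi^2(\nu,\calN(0,1))\le e^{O(m)}$. The points within $m^{-2}$ of some $\sqrt{1-\sigma^2}\,h_i$ have $\nu$-measure $1-O(1/m)$ and Gaussian measure $O(1/m)$. Hence $\dtv(P_v,\calN(0,\Id_d))=1-o(1)$.

If $U$ is an orthogonal matrix with first column $v$, then $P_v$ is the Gaussian pushforward of
\[
(z_0,\ldots,z_d)\mapsto U\bigl(\sqrt{1-\sigma^2}f(z_0)+\sigma z_1,\ z_2,\ldots,z_d\bigr).
\]
Each output is a multiple of $f(z_0)$ plus a linear form, and a linear form costs two ReLUs. So the size is $2m+3$ and the weights are at most $m^{O(m)}=\poly(d)$.

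Let $v,v'$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. For a query $\phi$, the difference $P_v[\phi]-\calN(0,\Id_d)[\phi]$ equals $\langle\phi,R_v\rangle$; let $s_v$ be its sign. By Cauchy--Schwarz, Fact~\ref{fact:corr} and Khintchine's inequality,
\[
\bigl(\E_v|\langle\phi,R_v\rangle|\bigr)^2\le\|\E_vs_vR_v\|^2\le e^{O(m)}\,\E|\langle v,v'\rangle|^{m+1}\le e^{O(m)}\Bigl(\frac{m+1}{d}\Bigr)^{(m+1)/2}\le d^{-2m/5}.
\]
As in Lemma~\ref{lem:generic}, let the oracle return the Gaussian expectation whenever it is within $\tau^2$ of the truth. Fix the coins of an algorithm making $q\le d^{m/20}$ queries. By Markov's inequality and a union bound, its run on $P_v$ differs from its run on $\calN(0,\Id_d)$ for at most a fraction $qd^{-m/5}/\tau^2\le d^{-m/20}$ of the vectors $v$. Averaging over the coins, it cannot be correct with probability $2/3$ both on the Gaussian and on every $P_v$.
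\end{proof}

\begin{remark}
As in \cite{CLL22}, the output dimension in Theorem~\ref{thm:test} can be increased by duplicating coordinates. The Gaussian reference distribution must then be padded in the same way.
\end{remark}

\end{document}
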